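# Minimax Differentially Private Confidence Intervals for Sparse Regression via Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax length of a differentially private confidence interval for one coefficient of a high-dimensional Gaussian regression with unknown design covariance. With $n$ records, $p$ control variables and $s$-sparse nuisance vectors, the length is, up to constants,
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{s\log p}{n}+\frac1{n\epsilon}\Big\}.$$
The cost of privacy depends on neither the dimension nor the sparsity. Earlier guarantees contain an additional term of order $(s\log p/n\epsilon)^2$ and are vacuous once $s\log p\ge n\epsilon$. Our procedure releases only three noisy optimal values. It satisfies pure differential privacy and extends to sub-Gaussian data.

We also give a polynomial-time version. Up to logarithmic factors, it is minimax optimal whenever $\epsilon\ge n^{-1/2}$ or $s\le n\epsilon$, and it is asymptotically as precise as the non-private debiased Lasso throughout the range where root-$n$ private inference is possible. Under the bipartite planted clique conjecture, no polynomial-time procedure attains the minimax length when $\sqrt n\ll s\ll n$ and $n^{-1}\ll\epsilon\ll n^{-1/2}$. Privacy thus creates a computational gap in a scalar problem that has none without it.

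## 1 Introduction

### 1.1 Differentially Private Inference in High Dimensions

Many studies in medicine and the social sciences ask for the effect of one variable after adjusting for thousands of others. A useful answer comes with a confidence interval. When the model is sparse, the debiased Lasso and related methods provide one (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Belloni et al., 2014). Cai and Guo (2017) showed that the best possible length, for unknown design covariance, is of order $n^{-1/2}+s\log p/n$.

The records in such studies are often confidential, and differential privacy (Dwork et al., 2006) limits what an interval may reveal about any one of them. Private intervals are available for a Gaussian mean (Karwa and Vadhan, 2018) and for low-dimensional least squares (Sheffet, 2017). In sparse regression, Cai, Wang and Zhang (2021) determined the cost of privately estimating the whole coefficient vector, up to logarithmic factors. Cai, Li, Xia and Zhang (2023) constructed intervals from a private debiased Lasso, and theirs is the closest work to ours. More recently, Gu and Cai (2026) studied private support recovery. Hung (2026) showed that the privacy cost of detecting a sparse signal is free of the dimension and the sparsity, up to logarithms. Detection concerns the global null, whereas an interval must remain valid in the presence of large unknown nuisance coefficients.

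To our knowledge, two questions have remained open. What is the optimal length of a private interval for one coefficient? Can that length be attained in polynomial time?

### 1.2 Released vs. Internal Nuisance Estimates

Debiasing uses estimates of two nuisance vectors, and its remainder is the product of their errors. If both estimates are released privately, each has an error of order $s\log p/(n\epsilon)$, so the interval pays the square of this quantity. For $s$ close to $\sqrt n$, a root-$n$ guarantee then requires $\epsilon\gtrsim n^{-1/4}$. Subsample-and-aggregate (Nissim et al., 2007; Smith, 2011) keeps the nuisance estimates internal. However, it fits them on blocks of about $n\epsilon$ records, which gives a remainder of order $s\log p/(n\epsilon)$.

We fit the nuisance vectors on the entire sample and never release them. The difficulty is then to control the sensitivity of the final answer on every dataset, including those on which sparse regression is ill-posed.

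### 1.3 Optimal Values and Smooth Sensitivity

A regression coefficient is a function of a $2\times2$ residual covariance matrix, a fact used for graphical models by Ren et al. (2015). By polarization, it is a function of three residual variances, each of which is the optimal value of a sparse regression. The minimum of an average of bounded losses has sensitivity $O(1/n)$, however unstable the minimizer may be. Sensitivity bounds of this kind are familiar from private model selection (Lei et al., 2018). Together, these two observations lead to the minimax length.

A bounded loss is not convex. To obtain an efficient method, we write it as a difference of two Huber losses and release the *difference of two convex optimal values*. The penalty cancels to first order, which debiases the statistic. We then bound its smooth sensitivity (Nissim et al., 2007) by a quantity read off from the computed solutions. No restricted eigenvalue condition has to be certified. The construction draws on proximal-point iterations (Rockafellar, 1976), decreasing penalties (Xiao and Zhang, 2013), and the stability of $\ell_q$ regularization with $q$ near one (see Asi et al., 2021).

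### 1.4 Our Contribution and Overview

Our results are the following.

- We determine the minimax length for Gaussian data up to constants, for every $\epsilon\le1$ and $\delta\le\epsilon$ (Theorem 4). For sub-Gaussian data, possibly heteroscedastic or misspecified, the upper bound holds with an extra factor of at most $\log n$ (Theorem 3).
- We give a polynomial-time, purely private procedure whose only additional error is $s/(n\epsilon)^2$, up to logarithms. This improves the earlier additional term by a factor of $s$. The procedure is asymptotically efficient when $s\ll\sqrt n$ and $\epsilon\gg n^{-1/2}$, up to logarithms (Corollary 1).
- We prove a conditional lower bound of $\min\{1,s/(n^{3/2}\epsilon)\}$, up to logarithms, for polynomial-time procedures when $\epsilon\le n^{-1/2}$ (Theorem 5).

This settles the first question of Section 1.1. It answers the second, conditionally on the conjecture, outside the region $n\epsilon\ll s\lesssim\sqrt n$. In that region we know the minimax length but not whether it can be attained efficiently.

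Section 2 introduces the model. Section 3 describes the procedures and their privacy guarantee. Section 4 gives the upper and lower bounds, and Section 5 compares them with the plug-in baseline. Longer proofs are in the appendices.

## 2 Preliminary

**Notation.** Throughout, $p\ge n\ge3$, $s\ge1$, $0<\epsilon\le1$ and $L=\log p$. We fix a public constant $M\ge3$ and a level $\alpha\in(0,1/10]$. The letters $c,C$ denote positive constants that depend only on $M$ and may change between occurrences. Numbered constants are fixed, and $C_\alpha$ may also depend on $\alpha$.

### 2.1 Sparse Regression and Honest Intervals

The dataset $D$ consists of $n$ independent copies of a centered vector $(y,u,x)\in\mathbb R\times\mathbb R\times\mathbb R^p$. Here $u$ is the variable of interest and $x$ contains the controls. Linear projection defines
$$y=\theta u+x^\top\beta+\xi,\qquad u=x^\top\gamma+\zeta,\tag{1}$$
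where $\xi$ is uncorrelated with $(u,x)$ and $\zeta$ is uncorrelated with $x$. The target is $\theta$.

Let $\mathcal P$ be the class of laws with the following properties.

1. $\|\beta\|_0\le s$ and $\|\gamma\|_0\le s$.
2. The covariance matrix of $(y,u,x)$ has its eigenvalues in $[1/M,M]$.
3. $\mathbb E\exp\langle t,(y,u,x)\rangle\le\exp(M\|t\|_2^2/2)$ for all $t$.

Let $\mathcal G\subset\mathcal P$ be its Gaussian members. Sparsity of $\gamma$ is the usual assumption that the relevant column of the precision matrix of the design is sparse.

**Definition 1.** A random interval $\mathrm{CI}(D)$ is *honest* over a class if it contains $\theta$ with probability at least $1-\alpha$ under every law in the class.

### 2.2 Differential Privacy and Smooth Sensitivity

Two datasets are *neighbors* if they differ in one record.

**Definition 2.** A randomized map $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
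$$\mathbb P(\mathcal A(D)\in F)\le\exp(\epsilon)\,\mathbb P(\mathcal A(D')\in F)+\delta$$
for all neighbors $D,D'$ and all measurable $F$. The case $\delta=0$ is called pure privacy.

Privacy is preserved by post-processing, and the parameters add under composition. A statistic that changes by at most $S$ between neighbors becomes $(\epsilon,0)$-private after adding Laplace noise of scale $S/\epsilon$. We also need a version in which $S$ depends on the data.

**Lemma 1** (Nissim et al., 2007). *Suppose that $S>0$ and that, for all neighbors,*
$$|T(D)-T(D')|\le S(D),\qquad|\log S(D)-\log S(D')|\le\epsilon_2.$$
*If $Z$ is standard Cauchy, then $T(D)+S(D)Z/\epsilon_1$ is $(\epsilon_1+\epsilon_2,0)$-differentially private.*

Indeed, the log-density of $T+\sigma Z$ at any point is $1/\sigma$-Lipschitz in $T$ and $1$-Lipschitz in $\log\sigma$.

Our object of study is
$$\mathrm{Len}^*=\inf_{\mathrm{CI}}\ \sup_{P\in\mathcal G}\ \mathbb E_P|\mathrm{CI}|,$$
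where the infimum is over $(\epsilon,\delta)$-differentially private intervals that are honest over $\mathcal G$.

## 3 Methodology

### 3.1 Debiasing by Residual Variances

Consider the three responses $v_0=u$ and $v_\pm=y\pm u$. By (1), each has the form
$$v=x^\top\pi^*+e,\qquad\mathbb E(xe)=0,\qquad\|\pi^*\|_0\le2s,$$
with residuals $e_0=\zeta$ and $e_\pm=(\theta\pm1)\zeta+\xi$. Their variances $V_0,V_\pm$ satisfy
$$\theta=\frac{V_+-V_-}{4V_0},\qquad\frac{\mathbb E\xi^2}{V_0}=\frac{V_++V_-}{2V_0}-1-\theta^2.\tag{2}$$
The eigenvalue bounds imply that each variance $V$ lies in $[1/M,2M]$, that $|\theta|\le M$, and that each $\pi^*$ lies in the ball $\mathcal B=\{\pi:\|\pi\|_2\le2M\}$. We now describe how to estimate $V$ for one response, dropping the subscript.

Let $H_B$ be the Huber loss, equal to $t^2$ for $|t|\le B$ and to $2B|t|-B^2$ otherwise. For $B\ge1$, put $\ell=H_{2B}$ and
$$\phi(t)=2H_B(t)-H_{2B}(t)=\begin{cases}t^2,&|t|\le B,\\2B^2-(2B-|t|)^2,&B\le|t|\le2B,\\2B^2,&|t|\ge2B.\end{cases}$$
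The functions $\phi$, $\ell$ and $\ell+\phi$ are continuously differentiable and $4B$-Lipschitz. The last two are convex, and $0\le\phi\le2B^2$.

We first clip every entry of every $x_i$ to $[-\sqrt{6ML},\sqrt{6ML}]$. For a loss $f$, the empirical risk on the clipped data is
$$R_f(\pi)=\frac1n\sum_{i=1}^nf(v_i-x_i^\top\pi).$$
The threshold $B$ comes with a link function $m$. We use one of two calibrations.

- **Gaussian:** $B=1$ and $m(V)=\mathbb E\phi(\sqrt V G)$, where $G\sim\mathcal N(0,1)$.
- **Sub-Gaussian:** $B^2=20M^3\log n$ and $m(V)=V$.

In both cases $m$ has a positive continuous derivative on $(0,\infty)$; see Appendix B.

### 3.2 The Exhaustive-Search Statistic

Our first statistic is
$$T_{\rm ex}=\min\{R_\phi(\pi):\pi\in\mathcal B,\ \|\pi\|_0\le2s\}.\tag{3}$$
Changing one record changes $R_\phi$ by at most $2B^2/n$ at every $\pi$. The same bound therefore holds for $T_{\rm ex}$.

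### 3.3 The Polynomial-Time Statistic

Set $q=1+1/(2L)$, $\Psi(\pi)=\sum_j|\pi_j|^q$, $K=\lceil\log_2n\rceil$, and
$$\mu=B\sqrt{\frac Ln},\qquad\lambda=C_2\Big(\mu+\frac{BL^{5/2}}{n\epsilon}\Big),\qquad\lambda_k=\lambda+2^{-k}.$$
Starting from $\pi^{(0)}=0$, compute for $k=1,\dots,K$
$$\pi^{(k)}=\arg\min_{\mathcal B}F_k,\qquad F_k(\pi)=R_\ell(\pi)+\lambda_k\Psi(\pi)+\frac\omega2\|\pi-\pi^{(k-1)}\|_2^2.$$
Then compute $\widetilde\pi=\arg\min_{\mathcal B}(F_K+R_\phi)$. All $K+1$ programs are strongly convex. Our second statistic is
$$T_{\rm poly}=\min_{\mathcal B}(F_K+R_\phi)-\min_{\mathcal B}F_K.\tag{4}$$
We take $\omega=c_0/8$ and $C_2=\max\{6C_1,100C_3\}$, with $c_0,C_1$ from Lemma 3 and $C_3$ from (A.4). The statistic does not use $s$.

To calibrate the noise, define the soft count of nonzero coordinates
$$N_k(\pi)=1+\sum_{j=1}^p\min\{1,|\pi_j|/\lambda_k\},$$
and let
$$W=\max\Big\{\max_{1\le k\le K}N_k(\pi^{(k)}),\ N_K(\widetilde\pi),\ \frac{\|\widetilde\pi-\pi^{(K)}\|_1}{\lambda},\ \frac{\|\widetilde\pi-\pi^{(K)}\|_2^2}{\lambda^2}\Big\}.\tag{5}$$
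The next lemma is the main step in the privacy analysis. It makes no assumption on the data, and is proved in Appendix A.

**Lemma 2.** *There is a constant $C_4$ such that $S=(2B^2+C_4BL^2\lambda W)/n$ satisfies, for all neighbors,*
$$|T_{\rm poly}(D)-T_{\rm poly}(D')|\le S(D),\qquad|\log S(D)-\log S(D')|\le\epsilon/20.$$

### 3.4 Privacy

> **Algorithm 1: Private estimation of $\theta$**
>
> **Input:** the dataset, $\epsilon$, $M$, a calibration, and $s$ if (3) is used.
>
> 1. For each of $v_0,v_+,v_-$, using independent noise, release one number $\widehat T$.
>    - *Exhaustive version:* $\widehat T=T_{\rm ex}+6B^2Z/(n\epsilon)$, with $Z$ standard Laplace.
>    - *Polynomial version:* $\widehat T=T_{\rm poly}+4SZ/\epsilon$, with $Z$ standard Cauchy.
> 2. Project each $\widehat T$ onto $m([1/(2M),3M])$ and apply $m^{-1}$. Call the results $\widehat V_0,\widehat V_+,\widehat V_-$.
> 3. **Return** $\widehat\theta=(\widehat V_+-\widehat V_-)/(4\widehat V_0)$.

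By Section 3.2 in the first version, and by Lemmas 1 and 2 in the second, each release costs at most $\epsilon/3$. Composition and post-processing give the following.

**Theorem 1** (Privacy). *Both versions of Algorithm 1, including the three released values, are $(\epsilon,0)$-differentially private.*

**Remark 1.** Exact optimization is not needed. Each minimizer in Section 3.3 is $1$-Lipschitz in the center of its quadratic term. A deterministic convex solver therefore finds $T_{\rm poly}$ to within $1/n$, and $S$ to within a factor $\exp(\epsilon/100)$, in time polynomial in $n$, $p$ and $1/\epsilon$. If the noise is tripled, Lemma 1 bounds the cost of each release by $(1/4+1/20+2/100)\epsilon<\epsilon/3$.

## 4 Analysis of Coverage and Length

The upper bounds use the following assumption.

**Assumption 1.** Either the law is in $\mathcal G$ and the Gaussian calibration is used, or the law is in $\mathcal P$ and the sub-Gaussian calibration is used.

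### 4.1 Characterization of the Released Statistics

We begin with a uniform bound of a type that is standard for Lipschitz losses (van de Geer, 2008). Its proof is in Appendix B.

**Lemma 3.** *Under Assumption 1 there are constants $c_0>0$ and $C_1\ge1$ such that the following holds with probability at least $1-C/p$. No entry is clipped, and for each response, each $f\in\{\phi,\ell,\ell+\phi\}$ and each $\pi\in\mathcal B$, with $\Delta=\pi-\pi^*$,*
$$c_0\|\Delta\|_2^2-C_1\mu(\|\Delta\|_1+\mu)\le R_f(\pi)-R_f(\pi^*)\le C_1\|\Delta\|_2^2+C_1\mu(\|\Delta\|_1+\mu).\tag{6}$$

Define the remainders of the two versions by
$$\rho_{\rm ex}=B^2\Big(\frac{sL}n+\frac1{n\epsilon}\Big),\qquad\rho_{\rm poly}=\rho_{\rm ex}+\frac{B^2sL^5}{(n\epsilon)^2},$$
and write $\rho$ for the one in use. The next theorem, proved in Appendix C, compares each release with what an oracle knowing $\pi^*$ would compute.

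**Theorem 2.** *On the event of Lemma 3, each released value satisfies*
$$\Big|\widehat T-\frac1n\sum_{i=1}^n\phi(e_i)\Big|\le C\rho\,(1+|Z|),$$
*where $Z$ is its noise variable.*

### 4.2 Minimax Length and Efficiency

**Theorem 3** (Upper bound). *Under Assumption 1, there is $C_\alpha$ such that*
$$\big[\widehat\theta-C_\alpha(n^{-1/2}+\rho),\ \widehat\theta+C_\alpha(n^{-1/2}+\rho)\big]\cap[-M,M]$$
*contains $\theta$ with probability at least $1-\alpha$.*

The proof is in Appendix D. For Gaussian data the bound for the exhaustive version cannot be improved, even by allowing $\delta>0$.

**Theorem 4** (Minimax length). *If $s^3\le p$ and $0\le\delta\le\epsilon$, then*
$$\mathrm{Len}^*\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{s\log p}n+\frac1{n\epsilon}\Big\},$$
*with constants depending only on $M$ and $\alpha$. The polynomial version attains this length if $\epsilon\ge L^2/\sqrt n$ or $sL^5\le n\epsilon$.*

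The proof is in Appendix E. Theorem 4 shows that a root-$n$ interval requires $s\log p\lesssim\sqrt n$ and $\epsilon\gtrsim n^{-1/2}$. Under the same two conditions, strengthened by logarithms, privacy does not even affect the leading constant.

**Corollary 1** (Efficiency). *Run the polynomial version with the sub-Gaussian calibration along any sequence of laws in $\mathcal P$. If $sL\log n=o(\sqrt n)$ and $\epsilon\sqrt n/L^2\to\infty$, then*
$$\sqrt n(\widehat\theta-\theta)=\frac1{V_0\sqrt n}\sum_{i=1}^n\zeta_i\xi_i+o_p(1).$$
*Suppose also that $\xi$ is independent of $(u,x)$, and let $\widehat\sigma^2$ be the positive part of $(\widehat V_++\widehat V_-)/(2\widehat V_0)-1-\widehat\theta^2$. Then*
$$\sqrt n(\widehat\theta-\theta)/\widehat\sigma\ \Rightarrow\ \mathcal N(0,1),\qquad\widehat\sigma^2=\mathbb E\xi^2/V_0+o_p(1).$$

The variance $\mathbb E\xi^2/V_0$ is that of the non-private debiased Lasso. The resulting Wald interval uses no further privacy budget and does not require knowledge of $s$. The proof is in Appendix D.

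### 4.3 A Computational Barrier

In the bipartite planted clique problem one observes an $n\times p$ binary matrix. Under the null its entries are independent fair bits. Under the alternative, a uniformly random $\kappa\times s$ submatrix is then set to one. We use the conjecture of Brennan and Bresler (2020, Conjecture 2.3) in the following form. As usual for such reductions, algorithms may use real arithmetic and Gaussian samples.

**Conjecture 1.** *If $n$ and $p$ are polynomially related, $\kappa=o(\sqrt n)$ and $s=o(\sqrt p)$, then no randomized polynomial-time test keeps the sum of its two error probabilities bounded away from one for all large $n$.*

**Theorem 5** (Computational lower bound). *Assume Conjecture 1. Suppose that $\max\{n,s^3\}\le p\le n^{O(1)}$, that $n^{-1}\le\epsilon\le n^{-1/2}$, and that $\delta\le\epsilon$. No polynomial-time $(\epsilon,\delta)$-differentially private interval that is honest over $\mathcal G$ satisfies*
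$$\sup_{P\in\mathcal G}\mathbb E_P|\mathrm{CI}|=o\Big(\min\Big\{1,\ \frac{s}{n^{3/2}\epsilon\log^3n}\Big\}\Big).$$

The proof, in Appendix F, turns a planted instance into a Gaussian sample with about $1/\epsilon$ altered records, to which a private procedure can react only slightly. This route from privacy to hardness is due to Georgiev and Hopkins (2022). Our multiplication by a centered sparse matrix adapts the dense Bernoulli rotations of Brennan and Bresler (2020). Xie and Huang (2026) study non-private computational barriers for general linear functionals. For a single coefficient there is no such barrier without privacy.

### 4.4 Examples

Let $p=n^3$, $s=n^a$ and $\epsilon=n^{-b}$ with $a,b\in(0,1)$, and ignore logarithms. The minimax length is $n^{-\min\{1/2,\,1-a,\,1-b\}}$. It is attained in polynomial time if $b\le1/2$ or $a+b\le1$. Under Conjecture 1 it is not attained in polynomial time if $a>1/2$ and $b>1/2$.

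**Example 1.** For $a=b=0.45$, Corollary 1 gives an efficient root-$n$ interval. The earlier term $(s/n\epsilon)^2$ equals $n^{-0.2}$.

**Example 2.** For $a=0.7$ and $b=0.4$, the polynomial version attains the non-private length $n^{-0.3}$. Here $s>n\epsilon$, so the earlier guarantees are vacuous.

**Example 3.** For $a=b=0.8$, the minimax length is $n^{-0.2}$. Under Conjecture 1, the length of an honest private interval computed in polynomial time cannot even tend to zero.

## 5 Baseline Method: Private Plug-in

The plug-in approach first releases estimates $\widehat\beta$ and $\widehat\gamma$. It then solves a noisy empirical version of the equation $\mathbb E(u-x^\top\widehat\gamma)(y-\theta u-x^\top\widehat\beta)=0$. For fixed estimates, the left side at the true $\theta$ equals
$$(\widehat\gamma-\gamma)^\top\,\mathrm{Cov}(x)\,(\widehat\beta-\beta).$$
The optimal squared error of a private sparse estimate is of order $s\log p/n+(s\log p/n\epsilon)^2$, up to logarithms (Cai, Wang and Zhang, 2021). Better private nuisance estimators therefore cannot remove the second term from the Cauchy–Schwarz bound on this product.

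The table lists what each method adds to the minimax length, omitting logarithms.

| Method | Additional term | Polynomial time |
|---|---|---|
| Subsample-and-aggregate | $s/(n\epsilon)$ | yes |
| Private plug-in | $s^2/(n\epsilon)^2$ | yes |
| Algorithm 1, polynomial version | $s/(n\epsilon)^2$ | yes |
| Algorithm 1, exhaustive version | none | no |

# Supplementary Material

We repeatedly use that $L\ge1$, $K\le3L$ and $\lambda_k\ge\lambda\ge\mu\ge n^{-1/2}\ge p^{-1/2}$.

## A Proof of Lemma 2

Let $\psi(t)=|t|^q$ and $\nu=p^{-2}$, so that $\nu^{q-1}=\exp(-1)\ge1/3$. Considering $|t|\ge\nu$ and $|t|<\nu$ separately gives
$$\psi(t)\ge\frac{|t|-\nu}3,\qquad\psi''(t)=q(q-1)|t|^{q-2}\ge\frac1{6L(|t|+\nu)}\quad(t\ne0).\tag{A.1}$$
Fix neighbors $D,D'$. Primes denote quantities computed from $D'$, and $\overline W=\max\{W,W'\}$. Because the covariates are clipped, for $f\in\{\ell,\ell+\phi\}$ we have
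$$\sup_\pi\|\nabla R_f(\pi)-\nabla R'_f(\pi)\|_\infty\le\frac{8B\sqrt{6ML}}n.\tag{A.2}$$

**Step 1: curvature of the penalty.** Take one of the $K+1$ programs, with penalty level $\lambda_k$. Let $\pi,\pi'$ be its solutions on the two datasets. Put $d=\pi-\pi'$ and
$$Q=\omega\|d\|_2^2+\lambda_k\langle\nabla\Psi(\pi)-\nabla\Psi(\pi'),d\rangle.$$
Let $t_j=\max\{|\pi_j|,|\pi'_j|\}$. Since $\psi'$ is absolutely continuous, (A.1) gives $Q\ge\sum_jw_jd_j^2$, where
$$w_j=\omega+\frac{\lambda_k}{6L(t_j+\nu)}.$$
Using $p\nu\le\lambda_k$, we obtain
$$\sum_j\frac1{w_j}\le CL\sum_j\Big(\min\Big\{1,\frac{t_j}{\lambda_k}\Big\}+\frac\nu{\lambda_k}\Big)\le CL\big(N_k(\pi)+N_k(\pi')\big)\le CL\overline W.$$
The Cauchy–Schwarz inequality now yields
$$\omega\|d\|_2^2\le Q,\qquad\|d\|_1^2\le CL\overline WQ.\tag{A.3}$$

**Step 2: stability of the solutions.** Let $d^-$ be the difference between the centers $\pi^{(k-1)}$ computed from $D$ and $D'$. Add the first-order optimality inequalities for $\pi$ and $\pi'$ over $\mathcal B$. With $f$ the loss of the program, this gives
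$$\langle\nabla R_f(\pi)-\nabla R'_f(\pi'),d\rangle+Q\le\omega\langle d^-,d\rangle.$$
By convexity of $R_f$ and (A.2), the first term is at least $-CB\sqrt L\|d\|_1/n$. Applying (A.3), we find
$$\sqrt Q\le\sqrt\omega\|d^-\|_2+\frac{CBL\sqrt{\overline W}}n.$$
The first term on the right is zero for $k=1$. For $k>1$ it is at most the value of $\sqrt Q$ at stage $k-1$. By induction, $\sqrt Q\le CKBL\sqrt{\overline W}/n$ for all $K+1$ programs.

By (A.3), there is therefore a constant $C_3$, not depending on $C_2$, such that
$$\|d\|_2\le\frac{C_3BL^2\sqrt{\overline W}}n,\qquad\|d\|_1\le\frac{C_3BL^{5/2}\overline W}n.\tag{A.4}$$
Since $C_2\ge100C_3$, it follows that
$$\|d\|_2\le\frac\epsilon{100}\lambda\sqrt{\overline W},\qquad\|d\|_1\le\frac\epsilon{100}\lambda\overline W.\tag{A.5}$$

**Step 3: smoothness of $S$.** We bound the change in each term of (5) using (A.5).

- Each $N_k$ is $1/\lambda$-Lipschitz in $\ell_1$, so the soft counts change by at most $\epsilon\overline W/100$.
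- The third term changes by at most $2\epsilon\overline W/100$.
- The square root of the fourth term is at most $\sqrt{\overline W}$ and changes by at most $2\epsilon\sqrt{\overline W}/100$. The term itself thus changes by at most $4\epsilon\overline W/100$.

Hence $|W-W'|\le\epsilon\overline W/25$, and
$$|\log W-\log W'|\le-\log(1-\epsilon/25)\le\epsilon/20.$$
The same bound holds for $S$, which is an affine function of $W$ with positive coefficients. In particular, $\overline W\le2W$.

**Step 4: sensitivity of the statistic.** Let $\pi^\circ$ minimize $F'_K$ over $\mathcal B$. Use $\widetilde\pi$ as a feasible point for $F'_K+R'_\phi$, and $\pi^\circ$ as a feasible point for $F_K$. Then
$$T'_{\rm poly}-T_{\rm poly}\le(R'_\phi-R_\phi)(\widetilde\pi)+(F'_K-F_K)(\widetilde\pi)-(F'_K-F_K)(\pi^\circ).$$
The function $F'_K-F_K$ equals $R'_\ell-R_\ell+\omega\langle d^-,\cdot\rangle$ plus a constant, where $d^-$ is taken at stage $K$. By (A.2),
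$$T'_{\rm poly}-T_{\rm poly}\le\frac{2B^2}n+\frac{CB\sqrt L}n\|\widetilde\pi-\pi^\circ\|_1+\omega\|d^-\|_2\|\widetilde\pi-\pi^\circ\|_2.$$
Passing through $\pi^{(K)}$ and using (5) and (A.5), we have $\|\widetilde\pi-\pi^\circ\|_1\le2\lambda\overline W$ and $\|\widetilde\pi-\pi^\circ\|_2\le2\lambda\sqrt{\overline W}$. Bounding $\|d^-\|_2$ by (A.4) gives
$$T'_{\rm poly}-T_{\rm poly}\le\frac{2B^2+CBL^2\lambda\overline W}n.$$
The right side is symmetric in $D$ and $D'$, so it bounds the absolute difference. The lemma follows from $\overline W\le2W$. $\square$

## B Proof of Lemma 3

Each entry of $x_i$ exceeds the clipping level with probability at most $2p^{-3}$. No entry is clipped with probability at least $1-2/p$, so it suffices to prove (6) for the unclipped data. Fix a response and a loss $f$, and put
$$J(\Delta)=\mathbb E[f(e-x^\top\Delta)-f(e)],\qquad\Sigma=\mathrm{Cov}(x).$$

**The population risk.** We claim that for $\pi^*+\Delta\in\mathcal B$,
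$$c_0\|\Delta\|_2^2-C/n\le J(\Delta)\le C\|\Delta\|_2^2+C/n,\qquad|\mathbb E\phi(e)-m(V)|\le C/n.\tag{B.1}$$

In the Gaussian case let $m_f(t)=\mathbb Ef(\sqrt tG)$. Then $\mathbb E\phi(e)=m(V)$ and
$$J(\Delta)=m_f(V+\Delta^\top\Sigma\Delta)-m_f(V).$$
The derivative $m_f'(t)=\mathbb E[Gf'(\sqrt tG)]/(2\sqrt t)$ is continuous. It is positive because $zf'(z)\ge0$, with strict inequality for $0<|z|<1$. Both arguments of $m_f$ lie in a compact subset of $(0,\infty)$ determined by $M$. This proves (B.1).

In the sub-Gaussian case, $z=v-x^\top\pi$ is sub-Gaussian with variance proxy $M(2+4M^2)\le5M^3$ for every $\pi\in\mathcal B$. Hence
$$\mathbb P(|z|>B)\le2n^{-2}.\tag{B.2}$$
For some $c_f\in\{1,2\}$ we have $|f(z)-c_fz^2|\le2z^2\mathbf 1\{|z|>B\}$. By Cauchy–Schwarz, $|\mathbb Ef(z)-c_f\mathbb Ez^2|\le C/n$. Since $\mathbb Ez^2=V+\Delta^\top\Sigma\Delta$ and $c_\phi=1$, (B.1) follows again.

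**The deviation.** For $r>0$ let
$$Y_r=\sup_{\|\Delta\|_1\le r}|R_f(\pi^*+\Delta)-R_f(\pi^*)-J(\Delta)|.$$
We use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\sigma_i$, $1$-Lipschitz functions $g_i$ vanishing at zero, a bounded set $\mathcal T\subset\mathbb R^n$ and a convex increasing $\Phi\ge0$, it states that
$$\mathbb E\Phi\Big(\tfrac12\sup_{z\in\mathcal T}\Big|\sum_i\sigma_ig_i(z_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_{z\in\mathcal T}\Big|\sum_i\sigma_iz_i\Big|\Big).$$
Symmetrize, and apply this conditionally on the data with $g_i(z)=(f(e_i-z)-f(e_i))/(4B)$. For $t>0$ we get
$$\mathbb E\exp(tY_r)\le\mathbb E\exp\Big(16tBr\Big\|\frac1n\sum_i\sigma_ix_i\Big\|_\infty\Big)\le2p\exp\Big(\frac{M(16tBr)^2}{2n}\Big).$$
Chernoff's bound gives $\mathbb P(Y_r>16\sqrt{6M}\,\mu r)\le2p^{-2}$.

Every relevant $\Delta$ has $\|\Delta\|_1\le4M\sqrt p$, so $O(L)$ radii $r=\mu,2\mu,4\mu,\dots$ suffice. By a union bound, with probability at least $1-C/p$ the deviation is at most $C\mu(\|\Delta\|_1+\mu)$ for all such $\Delta$, all three responses and all three losses. Combining this with (B.1) and $1/n\le\mu^2$ proves (6). $\square$

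## C Proof of Theorem 2

We work on the event of Lemma 3, where $R_\phi(\pi^*)=n^{-1}\sum_i\phi(e_i)$.

**Exhaustive version.** The vector $\pi^*$ is feasible in (3), and every feasible $\pi$ satisfies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. By (6),
$$0\ge T_{\rm ex}-R_\phi(\pi^*)\ge\inf_{t\ge0}\{c_0t^2-C_1\mu(2\sqrt s\,t+\mu)\}\ge-Cs\mu^2.$$
Both $s\mu^2$ and the noise scale are at most $C\rho_{\rm ex}$.

**Polynomial version.** Let $r_k=\|\pi^{(k)}-\pi^*\|_2$. Let $\pi$ solve a program at stage $k$, with loss $f$, and put $\Delta=\pi-\pi^*$. Comparing the objective at $\pi$ and at $\pi^*$ gives
$$R_f(\pi)-R_f(\pi^*)+\lambda_k\big(\Psi(\pi)-\Psi(\pi^*)\big)\le\frac\omega2r_{k-1}^2.$$
Off the support of $\pi^*$ we apply (A.1). On the support we use that $\psi$ is $4M$-Lipschitz on $[-2M,2M]$. Together these give
$$\Psi(\pi)-\Psi(\pi^*)\ge\frac{\|\Delta\|_1}3-\frac1p-(4M+1)\sqrt{2s}\,\|\Delta\|_2.$$
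Insert the lower bound in (6), and use $C_1\mu\le\lambda_k/6$, $1/p\le\lambda_k$ and $\omega=c_0/8$. Bounding the term $C\sqrt s\lambda_k\|\Delta\|_2$ by $c_0\|\Delta\|_2^2/2+Cs\lambda_k^2$, we obtain
$$\frac{c_0}2\|\Delta\|_2^2+\frac{\lambda_k}6\|\Delta\|_1\le\frac{c_0}{16}r_{k-1}^2+Cs\lambda_k^2.\tag{C.1}$$

In particular, $r_k^2\le r_{k-1}^2/8+C_5s\lambda_k^2$. We have $\lambda_{k-1}\le2\lambda_k$, and $r_0^2\le4M^2s\lambda_0^2$ because $\lambda_0\ge1$. Induction gives $r_k^2\le\max\{4M^2,2C_5\}\,s\lambda_k^2$. Substituting this back into (C.1), every solution at stage $k$, including $\widetilde\pi$ at stage $K$, satisfies
$$\|\Delta\|_2^2\le Cs\lambda_k^2,\qquad\|\Delta\|_1\le Cs\lambda_k.\tag{C.2}$$

Optimality of the two minimizers in (4) implies
$$R_\phi(\widetilde\pi)\le T_{\rm poly}\le R_\phi(\pi^{(K)}).$$
Since $\lambda_K\le2\lambda$, (6) and (C.2) show that both ends are within $Cs\lambda^2$ of $R_\phi(\pi^*)$.

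It remains to bound the noise. Every solution has $N_k(\pi)\le1+2s+\|\Delta\|_1/\lambda_k$, so (C.2) gives $W\le Cs$. Since $BL^2/(n\epsilon)\le\lambda$,
$$\frac{4S}\epsilon\le\frac{8B^2}{n\epsilon}+Cs\lambda^2.$$
Finally, $s\lambda^2\le C\rho_{\rm poly}$. $\square$

## D Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Step 2 of Algorithm 1 is a $C$-Lipschitz map that sends $m(V)$ to $V$. The ratio in (2) is $C$-Lipschitz on $[1/(2M),3M]^3$. Therefore $|\widehat\theta-\theta|$ is at most $C$ times the largest of the three errors $|\widehat T-m(V)|$.

We have $\mathrm{Var}\,\phi(e)\le\mathbb Ee^4\le C$. By (B.1) and Chebyshev's inequality, with probability at least $1-\alpha/3$ all three averages $n^{-1}\sum_i\phi(e_i)$ are within $C_\alpha n^{-1/2}$ of $m(V)$. With the same probability, all three noise variables are at most $C_\alpha$ in absolute value.

If the failure probability $C/p$ in Lemma 3 is at most $\alpha/3$, Theorem 2 completes the proof. Otherwise $n\le p\le C_\alpha$, and the claim holds after enlarging $C_\alpha$, because $|\widehat\theta-\theta|\le C$ always. $\square$

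**Corollary 1.** The assumptions give $B^2sL/n=o(n^{-1/2})$ and $B^2/(n\epsilon)=o(n^{-1/2})$. The last term of $\rho_{\rm poly}$ equals $(B^2sL/n)\cdot L^4/(n\epsilon^2)$, so $\rho_{\rm poly}=o(n^{-1/2})$.

By (B.2), $\phi(e_i)=e_i^2$ for all $i$ with probability tending to one. The projection in Step 2 is also inactive with probability tending to one. Theorem 2 therefore gives $\widehat V=n^{-1}\sum_ie_i^2+o_p(n^{-1/2})$ for each response. Since $e_+^2-e_-^2=4\zeta(\theta\zeta+\xi)$,
$$\widehat\theta-\theta=\frac{\sum_i\zeta_i\xi_i}{\sum_i\zeta_i^2}+o_p(n^{-1/2}).$$
The expansion follows from $n^{-1}\sum_i\zeta_i^2=V_0+o_p(1)$ and $\sum_i\zeta_i\xi_i=O_p(\sqrt n)$.

Under independence, $\zeta\xi$ has variance $V_0\mathbb E\xi^2\ge M^{-2}$ and a bounded fourth moment. Lyapunov's central limit theorem and the second identity in (2) give the remaining claims. $\square$

## E Proof of Theorem 4

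The upper bounds follow from Theorem 3 with $B=1$. Under either of the two stated conditions, $\rho_{\rm poly}\le2\rho_{\rm ex}$.

For the lower bound, let $P_0=\mathcal N(0,I_{p+2})$, for which $\theta=0$. Consider a mixture of sampling distributions from $\mathcal G$ that all have coefficient $\theta_1$. Suppose that the laws of $\mathrm{CI}$ under this mixture and under $P_0$ are within total variation $1/2$. Then under $P_0$ an honest interval contains both $0$ and $\theta_1$ with probability at least $1/2-2\alpha$. Hence
$$\mathbb E_{P_0}|\mathrm{CI}|\ge0.3\,|\theta_1|.\tag{E.1}$$
We apply this to each of the three terms.

**The sampling term.** Let $u,x,\xi$ be independent and standard Gaussian, and let $y=\theta_1u+\xi$ with $0<\theta_1\le1$. The covariance matrix of $(y,u)$ has determinant one and trace at most three, so this law is in $\mathcal G$. Its Kullback–Leibler divergence from $P_0$ is $\theta_1^2/2$. By Pinsker's inequality, (E.1) holds with $\theta_1=n^{-1/2}$.

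**The privacy term.** We use a coupling argument, as in Barber and Duchi (2014) and Karwa and Vadhan (2018). Changing one record changes the probability of any output event by at most $\exp(\epsilon)-1+\delta\le3\epsilon$. Thus, for any coupled random datasets,
$$\mathrm{TV}\big(\mathrm{CI}(D),\mathrm{CI}(D')\big)\le3\epsilon\;\mathbb E\,\#\{i:D_i\ne D'_i\}.\tag{E.2}$$
Single records from the two laws above are within total variation $\theta_1/2$. Coupling them record by record shows that (E.1) holds with $\theta_1=\min\{1,1/(3n\epsilon)\}$.

**The sparsity term.** This term is due to Ren et al. (2015) and Cai and Guo (2017). We give a proof for our class, using a construction needed again in Appendix F.

For $\tau\in(0,1]$ and $J\subset[p]$ of size $s$, let $h=\mathbf 1_J/\sqrt s$. Define $P_{\tau,J}$ by
$$(y,u)\sim\mathcal N(0,I_2),\qquad w=\frac{y+u}{\sqrt2},\qquad x\mid(y,u)\sim\mathcal N(\tau wh,I_p).\tag{E.3}$$
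The covariance matrix of $(w,h^\top x)$ has determinant one and trace at most three, and all other eigenvalues of the joint covariance equal one. The density is proportional to $\exp\{-(y^2+u^2+\|x-\tau wh\|_2^2)/2\}$. Completing the square in $y$ shows that $\beta$ is a multiple of $h$ and that
$$\theta=\theta_\tau:=-\frac{\tau^2}{2+\tau^2},\qquad|\theta_\tau|\ge\frac{\tau^2}3.$$
Also $\gamma=\tau h/(\sqrt2(1+\tau^2))$. Therefore $P_{\tau,J}\in\mathcal G$.

Take $\tau^2=\min\{1/4,\,sL/(12n)\}$ and let $J,J'$ be independent and uniform. The $\chi^2$ divergence of the mixture of the laws $P_{\tau,J}^{\otimes n}$ from $P_0^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E\Big(1-\frac{2\tau^2|J\cap J'|}s\Big)^{-n/2}\le\mathbb E\,p^{|J\cap J'|/6}\le\exp\Big(\frac{s^2}p(p^{1/6}-1)\Big)\le\exp(1/4).$$
The second inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). The third uses $s^2/p\le p^{-1/3}$ and $p^{-1/6}-p^{-1/3}\le1/4$. The total variation distance is thus below $1/2$, and (E.1) holds with $\theta_1=\theta_\tau$.

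The largest of the three lower bounds has the claimed order. $\square$

## F Proof of Theorem 5

Suppose that such an interval exists. We construct a test for bipartite planted clique with $\kappa=\lfloor\sqrt n/\log n\rfloor$ planted rows and $s$ planted columns. These sizes satisfy the conditions of Conjecture 1. Under the alternative, let $I$ and $J$ be the planted sets of rows and columns.

**Step 1: Gaussian entries.** We use the standard transformation of Ma and Wu (2015) and Brennan et al. (2018). Let $\eta=1/(5\sqrt L)$, and let $\varphi_t$ be the density of $\mathcal N(t,1)$. Independently replace each one by a draw from $\varphi_\eta$, and each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\eta)_+$. The latter can be sampled by rejection from $\varphi_0$, with acceptance probability at least $1/2$.

The normalizing constant of this density is $1+\iota$, where
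$$\iota=\int(\varphi_\eta-2\varphi_0)_+\le\mathbb P\Big(\mathcal N(0,1)>\frac{\log2}\eta-\frac\eta2\Big)\le p^{-4}.$$
The image of a fair bit has density at least $\varphi_0/(1+\iota)$, so it is within total variation $\iota$ of $\mathcal N(0,1)$. Up to total variation $np\iota=o(1)$, the resulting matrix $Y$ is therefore standard Gaussian under the null. Under the alternative it is $\eta\mathbf 1_I\mathbf 1_J^\top$ plus a standard Gaussian matrix.

**Step 2: mixing the rows.** Let $r=1/(30\epsilon n\kappa)$. The assumptions on $\epsilon$ give $r\le1$ and $nr\ge(\log n)/30$. Draw an $n\times n$ matrix $U$ with independent $\mathrm{Bernoulli}(r)$ entries.

We use Theorem 5.2 of Lei and Rinaldo (2015). It states that for a graph on $N$ vertices with independent edges of probability at most $d/N$, where $d\ge c\log N$, the adjacency matrix is within $C(c)\sqrt d$ of its mean in operator norm with probability at least $1-1/N$. Applied to the bipartite graph of $U$, it gives $\|r\mathbf 1\mathbf 1^\top-U\|\le C_6\sqrt{nr}$ with probability $1-o(1)$.

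Draw independent pairs $(y_i,u_i)\sim\mathcal N(0,I_2)$ and put $w_i=(y_i+u_i)/\sqrt2$. Define
$$A=g\,\mathrm{diag}(w)\,(r\mathbf 1\mathbf 1^\top-U),\qquad g=\min\Big\{\frac1{2C_6\sqrt{nr\log n}},\ \frac1{\eta r\kappa\sqrt s}\Big\}.$$
With probability $1-o(1)$ we have $\max_i|w_i|\le2\sqrt{\log n}$, and hence $\|A\|\le1$. If $\|A\|>1$, the test declares the null. Otherwise it draws an independent standard Gaussian matrix $Y'$ and sets
$$X=AY+(I_n-AA^\top)^{1/2}Y'.$$
The dataset $D$ consists of the records $(y_i,u_i,x_i)$, where $x_i$ is row $i$ of $X$.

**Step 3: the law of the dataset.** All statements in this step hold up to total variation $o(1)$. Conditionally on $(y,u,U)$ and on the planted sets, the noise in each column of $X$ is Gaussian with covariance $I_n$, and the columns are independent. Under the null, $D$ therefore has law $P_0^{\otimes n}$.

Under the alternative, with independent standard Gaussian vectors $z_i$,
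$$x_i=\eta g\,w_i\Big(r\kappa-\sum_{j\in I}U_{ij}\Big)\mathbf 1_J+z_i.$$
Let $D^\circ$ be the dataset obtained by deleting the sum over $j\in I$ from this formula. Given $J$, it is an independent sample from the law $P_{\tau,J}$ in (E.3), with $\tau=\eta gr\kappa\sqrt s$. Since $L\asymp\log n$,
$$\tau^2=\min\Big\{1,\ \frac{\eta^2sr\kappa^2}{4C_6^2\,n\log n}\Big\}\asymp\min\Big\{1,\ \frac s{n^{3/2}\epsilon\log^3n}\Big\}.$$
Record $i$ differs between $D$ and $D^\circ$ only if $U_{ij}=1$ for some $j\in I$. The expected number of such records is at most $n\kappa r=1/(30\epsilon)$.

**Step 4: the test.** Declare the alternative if and only if $\theta_\tau\in\mathrm{CI}(D)$. This test runs in polynomial time.

Under the alternative, honesty on $D^\circ$ and (E.2) give
$$\mathbb P(\theta_\tau\in\mathrm{CI}(D))\ge1-\alpha-0.1-o(1)\ge0.8-o(1).$$
Under the null, honesty, Markov's inequality and the assumed bound $\mathbb E_{P_0}|\mathrm{CI}|=o(\tau^2)$ give
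$$\mathbb P(\theta_\tau\in\mathrm{CI}(D))\le\mathbb P_{P_0}(0\notin\mathrm{CI})+\mathbb P_{P_0}(|\mathrm{CI}|\ge\tau^2/3)+o(1)\le0.1+o(1).$$
The two error probabilities sum to at most $0.3+o(1)$, which contradicts Conjecture 1. $\square$
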